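# A Short Proof of the Approximation Guarantee for Risk-averse Submodular Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the maximization of the Conditional-Value-at-Risk (CVaR) of a random submodular utility over a matroid. Zhou and Tokekar introduced the Sequential Greedy Algorithm for this problem and derived its guarantee from five lemmas and a theorem of Conforti and Cornuéjols. We prove the same guarantee and running time directly from the definitions. A single exchange shows that a certain potential never decreases in a greedy step, and the guarantee is the comparison of its first and last values. The proof looks only at feasible sets. It therefore works with the curvature over the matroid that appears in the original statement, which can be smaller than the total curvature.

## 1 Introduction

A robot team often has to commit to a set of actions before it knows what they are worth. Two examples, both studied by Zhou and Tokekar [1], are:

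- *Vehicle assignment:* Which vehicles should serve which passengers when travel times are random?
- *Sensor selection:* Which sites should receive sensors when any sensor may fail?

In both, the utility $f(\mathcal S,y)$ is monotone and submodular in the chosen set $\mathcal S$ and depends on a random variable $y$. The feasible sets form a matroid. A cautious planner maximizes CVaR, the mean utility over the worst $\alpha$-fraction of outcomes. The main theorem of [1] bounds the performance of the Sequential Greedy Algorithm (SGA) for this objective. Our purpose is to give that theorem a simpler proof.

**Related work.** Rockafellar and Uryasev expressed CVaR through an auxiliary function of a scalar threshold [2]. Maehara showed that, under complexity assumptions, the CVaR of a submodular set function has no efficient multiplicative approximation [3]. Accordingly, the guarantee in [1] has an additive term. Its proof controls the threshold through concavity, a derivative bound and a discretization lemma, and then imports a bound for the greedy algorithm. The journal version [4] keeps this structure and adds a sampling error.

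The imported bound is the ratio $1/(1+c)$ of Conforti and Cornuéjols [5, Theorem 2.3], where $c$ is the total curvature. It refines the ratio $1/2$ of Fisher, Nemhauser and Wolsey [6]. Its standard proof first orders an optimal set against the greedy set so that common elements are matched. It then estimates the value of their union from both sides, with separate sums over the intersection and the two differences (see also [7, 8]). That union is generally infeasible. The curvature defined in [1] involves only feasible sets, so the cited bound does not directly give the stated constant. Liu, Chong and Pezeshki call this smaller quantity the *partial curvature*. They obtain the corresponding ratio when the function has an extension from the feasible sets whose total curvature equals its partial curvature [9].

A different technique moves an optimal solution step by step toward the algorithm's solution and charges each loss to the algorithm's gain, as in Buchbinder et al. [10]. Sakaue used it with matroid exchanges for $k$-submodular functions [11], and Matsuoka and Ohsaka analyzed the greedy algorithm in that setting under bounded curvature [12]. These works are the closest to ours, and the exchange idea is theirs. We condense it into one potential, so that no sequence of intermediate solutions has to be constructed.

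**Contributions.**

- We prove the main theorem of [1] in full (Theorem 1), using no outside result.
- We replace the Conforti–Cornuéjols theorem by a statement about one greedy step (Lemma 2). Its proof has no ordering of the optimum, case distinction, summation or normalization, and it needs only the curvature over the matroid.
- We examine a single threshold, and we use neither concavity nor derivatives. Distributions with atoms, such as sensor failures, need no special treatment.

**Organization.** Section 2 fixes notation and Section 3 states the problem. Section 4 recalls SGA and presents the theorem and the key lemma. Section 5 notes some consequences. The appendix contains the definitions for set functions and all proofs.

## 2 Background and Preliminaries

Throughout, $\mathcal X$ is a finite nonempty ground set and $(\mathcal X,\mathcal I)$ is a matroid. We write $u_+=\max\{u,0\}$ and $\mathcal S+s=\mathcal S\cup\{s\}$. For a set function $h$ and $s\notin\mathcal S$, the marginal gain is
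$$h(s\mid\mathcal S)=h(\mathcal S+s)-h(\mathcal S).$$

### 2.1 Risk measures

As in [1], the utility $f(\mathcal S,y)$ is integrable in $y$, and the distribution of $y$ does not depend on $\mathcal S$. For every $y$, the function $f(\cdot,y)$ is monotone and submodular, with $f(\emptyset,y)=0$. Given a risk level $\alpha\in(0,1]$, the auxiliary function is
$$H(\mathcal S,\tau)=\tau-\frac1\alpha\,\mathbb E\big[(\tau-f(\mathcal S,y))_+\big].\tag{1}$$
Its maximum over $\tau$ is $\mathrm{CVaR}_\alpha(\mathcal S)$ [2]. This identity motivates the problem but is not used in the proofs.

**Lemma 1.** *(a) For each $\tau\ge0$, the function $H(\cdot,\tau)$ is monotone and submodular, and $H(\emptyset,\tau)=-\tau(\frac1\alpha-1)$.*

*(b) For each $\mathcal S$, the difference $H(\mathcal S,\tau)-\tau$ is non-increasing in $\tau$.*

Part (a) is the familiar fact that truncation preserves monotone submodularity, and it is also Lemma 1 of [1]. We include a proof.

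## 3 Problem Formulation

**Problem 1 (CVaR Submodular Maximization [1]).** Given $\Gamma>0$,
$$\text{maximize }H(\mathcal S,\tau)\quad\text{subject to}\quad\mathcal S\in\mathcal I,\ \ \tau\in[0,\Gamma].$$

We use the computational model of [1]. An oracle returns the value of $H$, and each call is charged $O(n_s)$ time, the cost of averaging over $n_s$ samples of $y$. A test of membership in $\mathcal I$ counts as one step. Section 5 treats an oracle that makes errors.

## 4 Algorithm and Analysis

### 4.1 Sequential Greedy Algorithm

SGA runs the greedy algorithm at each point of a grid of thresholds with spacing $\Delta\in(0,\Gamma]$ and keeps the best result. Ties are broken arbitrarily.

**Algorithm 1 (SGA [1]).**

1. For $i=0,1,\dots,\lceil\Gamma/\Delta\rceil$:
   - Set $\tau_i=i\Delta$ and $\mathcal S=\emptyset$.
   - While some $s\notin\mathcal S$ has $\mathcal S+s\in\mathcal I$, add to $\mathcal S$ such an element with the largest $H(\mathcal S+s,\tau_i)$.
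   - Call the final set $\mathcal S_i^G$.
2. Return the pair $(\mathcal S^G,\tau^G)$ with the largest value of $H$ among the pairs $(\mathcal S_i^G,\tau_i)$.

### 4.2 Performance Analysis of SGA

Let $k_f\in[0,1]$ be the curvature of $H$ in $\mathcal S$ over the matroid (Appendix A.1). As in [1], one constant serves all thresholds. Any number in $[0,1]$ that bounds the curvature of $H(\cdot,\tau_i)$ at the grid points in $[0,\Gamma]$ may be used.

**Theorem 1 (Zhou and Tokekar [1, Theorem 1]).** *If $(\mathcal S^\star,\tau^\star)$ is optimal for Problem 1, the output of SGA satisfies*
$$H(\mathcal S^G,\tau^G)\ \ge\ \frac{1}{1+k_f}\big(H(\mathcal S^\star,\tau^\star)-\Delta\big)-\frac{k_f}{1+k_f}\,\Gamma\Big(\frac1\alpha-1\Big).\tag{2}$$
*SGA runs in time $O(\lceil\Gamma/\Delta\rceil\,|\mathcal X|^2n_s)$.*

The idea is to follow the best value that is still reachable from the current set. A greedy step may lower this value, but by at most $k_f$ times the gain of the step. The next lemma makes this precise.

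**Lemma 2.** *Let $h$ be monotone and submodular, with curvature over $\mathcal I$ at most $\kappa\in[0,1]$. For $\mathcal S\in\mathcal I$, put*
$$\Phi(\mathcal S)=\kappa\,h(\mathcal S)+\max\{h(\mathcal B):\ \mathcal B\text{ is a base containing }\mathcal S\}.\tag{3}$$
*If $s$ maximizes $h(s\mid\mathcal S)$ among the elements $s\notin\mathcal S$ with $\mathcal S+s\in\mathcal I$, then $\Phi(\mathcal S+s)\ge\Phi(\mathcal S)$.*

During a greedy run, $\Phi$ starts at the optimum of $h$ plus $\kappa h(\emptyset)$, and it ends at $1+\kappa$ times the greedy value. The first value accounts for the last term of (2), and the second for the factor $1/(1+k_f)$. The remaining $\Delta$ comes from rounding $\tau^\star$ down to the grid.

## 5 Conclusion and Discussion

The guarantee of SGA follows from one exchange inequality applied at one threshold. The proof also gives three further statements.

First, $\Gamma$ may be replaced by $\tau^\star$ in (2), because the chain (7) below ends with a threshold $\tau_i\le\tau^\star$. Only the curvature at that threshold matters.

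Second, the proof of Lemma 2 evaluates $h$ only on members of $\mathcal I$. For a normalized monotone submodular function of partial curvature $\kappa$, the greedy ratio $1/(1+\kappa)$ therefore holds without the extension hypothesis of [9]. This is so even when the function is defined only on $\mathcal I$.

Third, suppose that each oracle answer is within $\eta$ of the true value, and let $r$ be the size of a base. The right side of (5) then grows by $2\eta$, so $\Phi$ falls by at most $2\eta$ in each of the $r$ steps. The final selection loses at most another $2\eta$. Hence (2) holds with $2(r+1)\eta$ subtracted from its right side.

## Appendix

### A.1 Monotonicity, Submodularity, Matroids and Curvature

**Monotonicity and submodularity.** A function $h:2^{\mathcal X}\to\mathbb R$ is *monotone* if all its marginal gains are nonnegative. It is *submodular* if $h(s\mid\mathcal S)\ge h(s\mid\mathcal C)$ whenever $\mathcal S\subseteq\mathcal C$ and $s\notin\mathcal C$.

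**Matroid.** The family $\mathcal I\subseteq 2^{\mathcal X}$ is nonempty, is closed under taking subsets, and satisfies the *augmentation axiom*: if $\mathcal P,\mathcal Q\in\mathcal I$ and $|\mathcal P|<|\mathcal Q|$, then $\mathcal P+q\in\mathcal I$ for some $q\in\mathcal Q\setminus\mathcal P$. A *base* is a maximal member of $\mathcal I$. By the axiom, all bases have the same size.

**Curvature.** The *curvature over $\mathcal I$* of a monotone submodular function $h$ is the least $\kappa\in[0,1]$ such that
$$h(s\mid\mathcal C)\ \ge\ (1-\kappa)\,h(s\mid\emptyset)\qquad\text{whenever }s\notin\mathcal C\text{ and }\mathcal C+s\in\mathcal I.\tag{4}$$
Inequality (4) then holds for every larger $\kappa$ as well. This is the definition in [1] with the denominator cleared. It is applied to $h-h(\emptyset)$, as in the proof of Lemma 5 there.

The *total curvature* requires (4) for infeasible sets too, and it can be larger. For example, let $|\mathcal X|=2$, let $\mathcal I$ consist of the sets of size at most one, and let $f(\mathcal S,y)=\min\{|\mathcal S|,1\}$. For every $\tau>0$, the function $H(\cdot,\tau)$ has curvature $0$ over $\mathcal I$ and total curvature $1$.

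### A.2 Proofs

**Proof of Lemma 1.** For real $u$ and $d\ge0$ we have $u_+-(u-d)_+=\min\{u_+,d\}$. Hence, for $s\notin\mathcal S$,
$$H(\mathcal S+s,\tau)-H(\mathcal S,\tau)=\frac1\alpha\,\mathbb E\Big[\min\big\{(\tau-f(\mathcal S,y))_+,\ f(\mathcal S+s,y)-f(\mathcal S,y)\big\}\Big].$$
Both entries of the minimum are nonnegative, and neither increases when $\mathcal S$ grows. Thus $H(\cdot,\tau)$ is monotone and submodular. Substituting $f(\emptyset,y)=0$ in (1) gives the value of $H(\emptyset,\tau)$. Part (b) holds because $(\tau-f(\mathcal S,y))_+$ is non-decreasing in $\tau$. ∎

**Proof of Lemma 2.** Let $\mathcal B$ attain the maximum in $\Phi(\mathcal S)$. Augment $\mathcal S+s$ with elements of $\mathcal B$ until it is a base, and write this base as $\mathcal C+s$ with $s\notin\mathcal C$. Then $\mathcal S\subseteq\mathcal C\subseteq\mathcal B$ and $|\mathcal C|=|\mathcal B|-1$. So $\mathcal B=\mathcal C+b$ for some $b\notin\mathcal C$, where $b=s$ is allowed.

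Since $\mathcal S+b\subseteq\mathcal B$, the element $b$ was a candidate when $s$ was chosen. Submodularity and the choice of $s$ give
$$h(b\mid\mathcal C)\ \le\ h(b\mid\mathcal S)\ \le\ h(s\mid\mathcal S).\tag{5}$$
Since $\mathcal C+s\in\mathcal I$, inequality (4) and submodularity give
$$h(s\mid\mathcal C)\ \ge\ (1-\kappa)\,h(s\mid\emptyset)\ \ge\ (1-\kappa)\,h(s\mid\mathcal S).\tag{6}$$
The base $\mathcal C+s$ contains $\mathcal S+s$, so by (5) and (6),
$$
\begin{aligned}
\Phi(\mathcal S+s)-\Phi(\mathcal S)&\ \ge\ \kappa\,h(s\mid\mathcal S)+h(\mathcal C+s)-h(\mathcal C+b)\\
&\ =\ \kappa\,h(s\mid\mathcal S)+h(s\mid\mathcal C)-h(b\mid\mathcal C)\ \ge\ 0.\qquad∎
\end{aligned}
$$

**Proof of Theorem 1.** Take $i=\lfloor\tau^\star/\Delta\rfloor$. Then $\tau_i$ is a grid point with $\tau^\star-\Delta\le\tau_i\le\tau^\star\le\Gamma$. By Lemma 1(a), we may apply Lemma 2 with $h=H(\cdot,\tau_i)$ and $\kappa=k_f$. We obtain
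$$
\begin{aligned}
(1+k_f)\,H(\mathcal S^G,\tau^G)
&\ \ge\ (1+k_f)\,h(\mathcal S_i^G)&&\text{(step 2 of SGA)}\\
&\ =\ \Phi(\mathcal S_i^G)&&(\mathcal S_i^G\text{ is a base})\\
&\ \ge\ \Phi(\emptyset)&&\text{(Lemma 2)}\\
&\ \ge\ h(\mathcal S^\star)+k_f\,h(\emptyset)&&(\mathcal S^\star\text{ lies in a base, }h\text{ is monotone})\\
&\ \ge\ H(\mathcal S^\star,\tau^\star)-\Delta-k_f\,\tau_i\Big(\frac1\alpha-1\Big)&&\text{(Lemma 1).}
\end{aligned}\tag{7}
$$
Using $\tau_i\le\Gamma$ and dividing by $1+k_f$ gives (2).

For the running time, SGA makes $\lceil\Gamma/\Delta\rceil+1$ greedy runs. Each run adds at most $|\mathcal X|$ elements, and each search for an element takes at most $|\mathcal X|$ oracle calls and membership tests. Step 2 takes one more call per run. At $O(n_s)$ per call, the total is $O(\lceil\Gamma/\Delta\rceil\,|\mathcal X|^2n_s)$. ∎
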